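# Regrowing Clonal Families at a Cost Nearly Linear in Model Loss on Bounded, Rapidly Mixing Pairwise Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models of natural antibody families are trained in order to save measurements in the lab. We ask how many noisy fitness measurements are needed to produce $M$ sequences distributed like the clonal family that would have evolved against a new target. Filtering a model's proposals has a cost exponential in its excess log-loss $\mathcal L$. We show that $(\mathcal L+M)^{1+o(1)}$ measurements suffice at fixed noise and accuracy, for any model and any sequence length. We assume that fitness is pairwise, has bounded mutation effects, mixes rapidly under every additive perturbation, and is measured on a known scale.

The general procedure is not computationally efficient. For additive fitness we give a polynomial-time version that uses only next-letter probabilities and loses a factor subpolynomial in the length. For every prior, the mutual information between fitness and family gives a lower bound, which is nearly matching at unit noise and high accuracy when it exceeds $M$. For binary sequences the threshold is sharp: the cost is nearly linear when the couplings have spectral width below 1, and can be exponential at every width above 1.

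## 1 Introduction

A clonal family that has matured against a target shows which mutations help an antibody bind it. A designer who had such a family could pick candidates from it, or give it to a language model as context. For a new target and a new candidate there is usually no such family. There are only families that evolved against other targets, and an expensive assay.

Amin et al. [1] combine these two resources. They identify fitness with the log-probability of a sequence in its family, train a language model on many families, and steer its generated families toward the measurements. Their method, CloneBO, works well in experiments. Their theory shows that an approximate posterior converges as the generated family grows. It leaves open what the model is worth in measurements.

Two standard answers are unsatisfying. If the model is $r$ nats from the true family, filtering its proposals takes about $e^r$ measurements per sequence [2]. If we ignore the model and simulate evolution one site at a time, the cost grows with the sequence length however good the model is.

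In this paper we show that the cost is nearly linear in $r$ and independent of length, for pairwise landscapes with bounded effects on which evolution equilibrates rapidly. The model is arbitrary: it need not be exchangeable, Bayesian or pairwise. The output is close in total variation to a real family, so it can replace one in any design rule.

Section 2 reviews related work and Section 3 sets up the problem. Section 4 states the measurement bounds. Section 5 uses the model to find a landscape near the true one, and Section 6 turns that landscape into a true family member. Section 7 proves lower bounds, and Section 8 discusses limitations. Proofs are in the appendix.

## 2 Related work

Generative priors have been steered by measurements for antibody design in [1, 3], without bounds on the number of measurements. Cai et al. [4] bound regret by the loss of a sequence model trained on past rewards. Our model sees only unlabelled sequences. Awasthi et al. [5] obtain polynomial bounds for optimization over a generative prior, assuming that intermediate targets can be coarsely learned. We never retrain the model.

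Importance sampling and rejection sampling generally have costs exponential in the divergence of the proposal [2, 6]. Dimension-free bounds are known for Lipschitz tilts of a Gaussian reference [7, 8]. They require control of the density ratio everywhere, whereas we know only its expected logarithm. Speculative decoding [9] corrects an arbitrary draft model, but needs the target's next-letter probabilities. An assay returns one noisy, unnormalized number per complete sequence.

In compressed sensing, a prior over signals reduces the number of linear measurements to the logarithm of a covering number [10]. Our first search step is of this kind. Here, however, the model describes samples from the unknown landscape, and with a length-independent budget the landscape itself generally cannot be recovered.

Pairwise, or Potts, models are a standard description of protein fitness [11]. Our analysis of them builds on concentration inequalities [12, 13] and on variance lower bounds related to those of [14]. Our search adapts the weighted-median idea of noisy binary search [15]. Our sampler is a discrete proximal sampler, analysed as in [16, 17]. Lee [17] also combines it with rejection sampling and concentration of quadratic forms, for a known Ising model.

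## 3 Background

Identify the $a\ge2$ letters with the unit vertices of a centered regular simplex in $\mathbb R^{a-1}$. A sequence $x$ of length $L$ is then a vector with $L$ blocks. A *pairwise landscape* is
$$F(x)=\langle h,x\rangle+\tfrac12\langle x,Jx\rangle,$$
where the coupling matrix $J$ is symmetric with zero diagonal blocks. It is *additive* if $J=0$. As in [1], a clonal family consists of independent draws $X_{1:M}$ from $p_F\propto e^F$, the equilibrium of evolution under $F$ [18]. We write $m_F$ and $\Sigma_F$ for the mean and covariance of $p_F$, and $|\cdot|$ for Euclidean and Frobenius norms.

Let $\mathcal F(B,K)$ be the class of pairwise landscapes with the following properties.

**Bounded effects.** For every site $i$, $|h_i|+\sum_j|J_{ij}|\le B$.

**Rapid mixing.** For every field $h'$, the law $\mu\propto\exp(\langle h',x\rangle+\frac12\langle x,Jx\rangle)$ satisfies
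$$\operatorname{Ent}_\mu f\le K\sum_i \mathbb E_\mu\operatorname{Ent}_i f\qquad\text{for all }f\ge0. \tag{1}$$
Here $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$, and $\operatorname{Ent}_i$ is taken over site $i$ given the other sites.

Inequality (1) is called approximate tensorization. It implies that single-site resampling reduces the divergence from equilibrium by a constant factor every $K$ updates per site. It holds with $K=1$ for additive landscapes, and for any alphabet when the row sums of $J$ are below a small constant [19]. For $a=2$ it holds, with $K$ depending only on $w$, whenever the *spectral width* $\lambda_{\max}(J)-\lambda_{\min}(J)$ is at most $w<1$ [20, 17].

A measurement of a sequence $x$ of our choice returns
$$Y=F(x)+\text{offset}+\sigma\zeta,\qquad \zeta\sim N(0,1),$$
with independent noise and a fixed unknown offset. This is the assay model of [1] with its scale taken as known.

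The landscape $F$ may be random, and we may have side information $X_0$, such as a starting candidate. A *model* is any distribution $q(X_{1:M}\mid X_0)$. Its *excess loss* is
$$\mathcal L_M=\mathbb E\,\mathrm{KL}\big(p_F^{\otimes M}\,\|\,q(\cdot\mid X_0)\big).$$
This is its held-out log-loss minus that of a predictor which knows $F$. For the exact Bayesian model it equals $I_M=I(F;X_{1:M}\mid X_0)$.

A procedure *regrows the family to accuracy $\varepsilon$* if its output $\tilde X_{1:M}$ satisfies
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\tilde X_{1:M}\mid F,X_0),\,p_F^{\otimes M}\big)\le\varepsilon .$$

Throughout, $c$ and $C$ are positive constants that depend only on $a,B,K$ and may change between occurrences. The same holds for the constants in $\asymp$ and $O(\cdot)$.

## 4 A measurement budget from the loss of a family model

**Theorem 4.1.** (Proof in App. A.5.) *Let $F$ be any random element of $\mathcal F(B,K)$, let $q$ be any model with $\mathcal L_M\le D$, and let $0<\varepsilon\le\frac12$. Given $q,D,B,K,\sigma$ and unrestricted computation, one can regrow the family to accuracy $\varepsilon$ with an expected number of measurements at most*
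$$(1+\sigma^2)\,(D+M)\,\exp\Big(C\sqrt{\log\tfrac{D+M}{\varepsilon}}\Big).$$

The length $L$ does not appear, although the landscape has order $L^2$ unknown parameters. For additive landscapes, ordinary access to an autoregressive model is enough.

**Theorem 4.2.** (Proof in App. A.6.) *Let $F$ be any random additive landscape with effects bounded by $B$, let $q$ be any autoregressive model, and let $0<\varepsilon\le\frac12$. One can regrow the family to accuracy $\varepsilon$ with at most $L^2M$ next-letter evaluations of $q$, further computation polynomial in $L,M,1+\sigma^2,1/\varepsilon$, and an expected number of measurements at most*
$$(1+\sigma^2)\,(\mathcal L_M+M)\,\exp\Big(C\sqrt{\log\tfrac{LM}{\varepsilon}}\Big).$$

Both results carry over to optimization.

**Corollary 4.3.** (Proof in App. A.6.) *In either setting, take any rule that designs a sequence from a family, and any score in $[0,1]$ depending on the design and on $F$. The expected scores with the regrown family and with a real family differ by at most $\varepsilon$. In the setting of Theorem 4.2, one obtains in polynomial time a design $\hat x$ with*
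$$\mathbb E\big[\max F-F(\hat x)\big]\le C\sqrt{L\,\mathcal L_M/M}+2BL\varepsilon .$$

We regrow the family one sequence at a time, adding each to the model's context. Each is distributed almost exactly as a real family member, so the model sees the same contexts as in its held-out evaluation. By the chain rule, its successive divergences add up to $\mathcal L_M$. It remains to produce one sequence at a cost nearly linear in $r=\mathrm{KL}(p_F\|q)$.

In Sections 5 and 6 we take $\sigma=1$. Averaging repeats and adding artificial noise achieves this at a cost factor of at most $1+\sigma^2$. A parameter $\ell$, larger than a suitable constant, controls failure probabilities. We call a landscape *regular* if it lies in $\mathcal F(B_1,K)$, where $B_1=B_1(a,B)\ge B$ is fixed in Lemma A.4. We write
$$S(F,G)=\mathrm{KL}(p_F\|p_G)+\mathrm{KL}(p_G\|p_F).$$

## 5 Finding a landscape near the true one

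### 5.1 Turning the model into a list

A model can be within $\rho$ nats of only $e^{O(\rho)}$ substantially different landscapes.

**Proposition 5.1.** (Proof in App. A.2.) *For every distribution $q$ on sequences and every $\rho\ge1$, there is a list of at most $e^{2\rho+2}$ landscapes in $\mathcal F(B,K)$ with the following property. If $F\in\mathcal F(B,K)$ and $\mathrm{KL}(p_F\|q)\le\rho$, then some listed $F'$, with couplings $J'$, satisfies*
$$|J-J'|^2+|m_F-m_{F'}|^2\le C\rho.$$

### 5.2 Searching the list

Fitting the list to random measurements is not enough. The good entry resembles $F$ only near its own family, and elsewhere their difference can grow with $L$. We therefore search in two steps.

First we measure recombinants of random sequences. Their second differences depend only on $J$, and they select couplings $\hat J$ with $|J-\hat J|^2\le C\rho$.

Then we search for the mean. We keep weights on the listed means and build a landscape with couplings $\hat J$ centered at their smoothed geometric median. If this landscape is far from $F$, its residuals point toward $m_F$ at an angle bounded away from $90^\circ$. Each update then raises the log-weight of the good entry by a constant on average, however far away that entry is.

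**Proposition 5.2.** (Proof in App. A.3.) *Let $F\in\mathcal F(B,K)$ and $r=\mathrm{KL}(p_F\|q)$. There is a procedure, not given $r$, that stops with a number $R\in[\ell,Ce^\ell]$ after at most $C\ell R$ measurements. It either returns a regular landscape $G$ or gives up. On an event $\Omega$ of probability at least $1-e^{-3\ell}$, any returned $G$ has $S(F,G)\le R$. Moreover,*
$$\mathbb E[R\mathbf 1_\Omega]\le C(r+\ell),\qquad \mathbb P(\Omega,\ \text{gives up})\le C(r+\ell)e^{-\ell}.$$

## 6 Sampling with measurements

### 6.1 Mutation, repair and selection

Rejection sampling from $p_G$ could still cost $e^{cR}$. We instead mutate the current sequence at a rate slightly below $1/R$ per site, propose repairs using $G$, and let the assay select a repair. At this rate $F-G$ barely varies among the proposals, so selection is cheap. Rapid mixing means that slightly more than $R$ rounds suffice.

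**Proposition 6.1.** (Proof in App. A.4.) *Let $F$ and $G$ be regular, with $S(F,G)\le R$ and $\ell\le R\le e^{2\ell}$. Given $G$ and $R$, one can sample within total variation $e^{-3\ell}$ of $p_F$ using at most $Re^{C\sqrt\ell}$ measurements.*

### 6.2 Using an autoregressive model directly

For additive landscapes no list is needed. We let the model complete the current prefix, and freeze its next-letter predictions into an additive landscape $G$. Binary search finds a block of sites on which $G$ is about one nat from $F$. We sample that block using Proposition 6.1, discard the draft, and repeat. With constant probability each block uses up a constant amount of the model's loss along the true sequence, so there are $O(1+r)$ blocks on average.

## 7 Lower bounds

### 7.1 Every prior requires its information

**Theorem 7.1.** (Proof in App. A.7.) *Let $\sigma>0$, and take any prior on pairwise landscapes with effects bounded by $B$. Regrowing the family to accuracy $\varepsilon\le1/(LM\log a)$ requires an expected number of measurements at least*
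$$\frac{2(I_M-4)}{\log(1+B^2L^2/\sigma^2)}.$$

Take $\sigma=1$ and $\varepsilon=1/(LM\log a)$. For every prior on $\mathcal F(B,K)$ with $I_M\ge\max(M,5)$, Theorems 4.1 and 7.1 show that the optimal cost is $I_M$ up to a factor $(LM)^{o(1)}$.

### 7.2 A sharp threshold

For binary sequences with bounded effects, Theorem 4.1 applies at every spectral width below 1. Its conclusion fails at every width above 1, even when the couplings are known and the assay is noiseless.

**Theorem 7.2.** (Proof in App. A.7.) *Let $a=2$ and $w>1$. For all large $n$ there are a length $L$, a fixed $J$ of spectral width $w$, and a prior on $h$, with effects bounded by $w+1$ and no side information, such that:*

1. *$I(F;X_1)\le\log n+1$;*
2. *one natural sequence identifies the maximizer of $F$ with probability at least $0.99$;*
3. *with $c_w\,n/\log^2n$ noiseless measurements, no procedure identifies it with probability above $0.1$.*

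*Hence regrowing one sequence to accuracy $\frac12$ takes $\Omega_w(n/\log^2 n)$ expected measurements. The same conclusions hold for a prior on additive landscapes with $B=O(\log n)$.*

The last statement shows that bounded effects are also needed: the constant factor in the cost must grow exponentially in $B$.

## 8 Conclusion

On bounded, rapidly mixing pairwise landscapes, the excess loss of a family model converts almost linearly into a laboratory budget. For the exact Bayesian model, and under the conditions of Section 7.1, no procedure does substantially better. Past the mixing threshold, a model with small loss can leave the lab with an exponential search.

These results describe scaling. The constants are not tuned, and strongly conserved sites make $B$ large, so we do not claim a useful numerical budget for present antibody campaigns. We also keep the assumption of [1] that family members are independent equilibrium draws. Two open questions are whether Theorem 4.1 has a polynomial-time version and whether it extends to higher-order epistasis.

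## References

[1] A. N. Amin, N. Gruver, Y. Kuang, L. Li, H. Elliott, C. McCarter, A. Raghu, P. Greenside, A. G. Wilson. Bayesian optimization of antibodies informed by a generative model of evolving sequences. arXiv:2412.07763, 2024.

[2] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

[3] A. Parsan, S. Ober, C. McCarter, N. Bhattacharya, H. Elliott. Probabilistic steering of generative priors for lab-in-the-loop antibody optimization. arXiv:2611.03844, 2026.

[4] T. Cai, H. Namkoong, D. Russo, K. Zhang. Active exploration via autoregressive generation of missing data. Preprint, 2024.

[5] P. Awasthi, S. Gollapudi, R. Kumar, K. Munagala. Sample-efficient optimization over generative priors via coarse learnability. arXiv:2503.06917, 2025.

[6] A. Block, Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. *COLT*, 2023.

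[7] M. Hairer, A. Stuart, S. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Ann. Appl. Probab.*, 2014.

[8] The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.

[9] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.

[10] A. Jalal, S. Karmalkar, A. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. *ICML*, 2021.

[11] T. Hopf et al. Mutation effects predicted from sequence co-variation. *Nat. Biotechnol.*, 2017.

[12] S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.

[13] F. Götze, H. Sambale, A. Sinulis. Higher order concentration for functions of weakly dependent random variables. *Electron. J. Probab.*, 2019.

[14] Y. Dagan, C. Daskalakis, N. Dikkala, A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.

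[15] E. Emamjomeh-Zadeh, D. Kempe, V. Singhal. Deterministic and probabilistic binary search in graphs. *STOC*, 2016.

[16] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[17] H. Lee. Parallelising Glauber dynamics. arXiv:2307.07131, 2023.

[18] G. Sella, A. Hirsh. The application of statistical physics to evolutionary biology. *PNAS*, 2005.

[19] P. Caputo, G. Menz, P. Tetali. Approximate tensorization of entropy at high temperature. *Ann. Fac. Sci. Toulouse Math.*, 2015.

[20] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence I: Modified log-Sobolev inequalities for fractionally log-concave distributions and high-temperature Ising models. arXiv:2106.04105, 2021.

[21] R. Ellis. *Entropy, Large Deviations, and Statistical Mechanics*. Springer, 1985.

[22] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

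## A Theoretical results

### A.1 Geometry of pairwise landscapes

For a quadratic polynomial $g$ with Hessian $\Delta$, and a law $\mu$ with mean $m$, put
$$\|g\|_\mu^2=|\Delta|^2+|\nabla g(m)|^2.$$
We write $\|g\|_G$ when $\mu=p_G$.

**Lemma A.1.** *If $G$ is pairwise with effects bounded by $B_1$ and $g$ is pairwise, then $\operatorname{Var}_G g\ge c\|g\|_G^2$. In particular $\Sigma_G\succeq cI$. No mixing assumption is needed.*

*Proof.* Let $\mathcal E=\mathbb E|\nabla g|^2$ and
$$D_ig=g-\mathbb E[g\mid x_{-i}]=\langle\nabla_ig,\,x_i-\mathbb E[x_i\mid x_{-i}]\rangle.$$
Every letter has conditional probability at least $c$, so $\mathbb E(D_ig)^2\asymp\mathbb E|\nabla_ig|^2$. The centered function $\phi=\sum_iD_ig$ therefore has $\mathbb E[g\phi]=\sum_i\mathbb E(D_ig)^2\ge c\mathcal E$.

To bound $\mathbb E\phi^2$, fix $i\ne j$ and condition on the other sites. Suppose first that $G$ has no coupling between $i$ and $j$, so these two sites are independent. Let $\bar x_i,\bar x_j$ be their centered values and $z=\langle\bar x_i,\Delta_{ij}\bar x_j\rangle$. Then $D_ig-z$ is linear in $\bar x_i$ and $D_jg-z$ is linear in $\bar x_j$. By orthogonality, $\mathbb E[D_ig\,D_jg]=\mathbb Ez^2\le C|\Delta_{ij}|^2$.

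Restoring the coupling $J^G_{ij}$ changes the two-site probabilities and conditional means by at most $C|J^G_{ij}|$. It therefore changes this expectation by at most $C|J^G_{ij}|\max|\nabla_ig|\max|\nabla_jg|$, with maxima over the two letters. Every pair of letters has conditional probability at least $c$. Averaging over the other sites gives
$$\mathbb E[D_ig\,D_jg]\le C|\Delta_{ij}|^2+C|J^G_{ij}|\,\mathbb E\big(|\nabla_ig|^2+|\nabla_jg|^2\big).$$

Summing gives $\mathbb E\phi^2\le C(\mathcal E+|\Delta|^2)$, so Cauchy–Schwarz yields $\operatorname{Var}g\ge c\mathcal E^2/(\mathcal E+|\Delta|^2)$. Taking $g$ linear shows $\Sigma_G\succeq cI$. For general $g$ we then have $\mathcal E=|\nabla g(m_G)|^2+\operatorname{tr}(\Delta\Sigma_G\Delta)\ge c\|g\|_G^2$, which proves the claim. ∎

We will use a version of Herbst's argument from [12]. Suppose that for $|s|\le s_0$,
$$\operatorname{Ent}e^{sg}\le s^2\,\mathbb E[We^{sg}]\quad\text{and}\quad\log\mathbb Ee^{2s^2W}\le s^2V.\tag{2}$$
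Then $\log\mathbb Ee^{s(g-\mathbb Eg)}\le s^2V$ for $|s|\le s_0$. Indeed, the entropy inequality gives $\mathbb E[2s^2We^{sg}]\le\operatorname{Ent}e^{sg}+s^2V\,\mathbb Ee^{sg}$. Hence $\operatorname{Ent}e^{sg}\le s^2V\,\mathbb Ee^{sg}$, which says $(s^{-1}\log\mathbb Ee^{sg})'\le V$.

To check the first condition in (2) we combine (1) with the identity
$$\operatorname{Ent}_ie^{sg}=\mathbb E[e^{sg}\mid x_{-i}]\int_0^st\operatorname{Var}_{i,t}(g)\,dt,\tag{3}$$
where $\operatorname{Var}_{i,t}$ is taken under the conditional law of site $i$ tilted by $e^{tg}$.

**Lemma A.2.** *Let $\mu$ satisfy (1) and have mean $m$. Let $g$ be any quadratic polynomial, with Hessian $\Delta$ that may have diagonal blocks. Then:*

1. $\log\mathbb E_\mu e^{\langle u,X-m\rangle}\le C|u|^2$ *for all $u$;*
2. $\log\mathbb E_\mu e^{s|\nabla g|^2}\le Cs\|g\|_\mu^2$ *if $s\ge0$ and $s\|\Delta\|_{\rm op}^2\le c$;*
3. $\log\mathbb E_\mu e^{s(g-\mathbb Eg)}\le Cs^2\|g\|_\mu^2$ *if $|s|\,\|\Delta\|_{\rm op}\le c$.*

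*Proof.* The oscillation of $g$ over site $i$ is at most $C(|\nabla_ig|+|\Delta_{ii}|)$. So the first condition in (2) holds for all $s$ with $W=C(|\nabla g|^2+|\Delta|^2)$. For linear $g$ this proves part 1.

Next, $|\nabla g|^2\le2|\nabla g(m)|^2+2|\Delta(X-m)|^2$. For an independent standard Gaussian vector $\gamma$, part 1 gives
$$\mathbb Ee^{2s|\Delta(X-m)|^2}=\mathbb Ee^{2\sqrt s\langle\Delta\gamma,X-m\rangle}\le\mathbb Ee^{Cs|\Delta\gamma|^2}\le e^{Cs|\Delta|^2}$$
when $s\|\Delta\|^2_{\rm op}\le c$. This proves part 2, and (2) then gives part 3. ∎

It follows that the covariance of $\mu$ is at most $CI$ and that $\mathbb E_\mu(g-\mathbb Eg)^4\le C\|g\|_\mu^4$. For any $\nu$ with $k=\mathrm{KL}(\nu\|\mu)$, the entropy inequality also gives
$$|m_\nu-m|^2\le Ck,\qquad|\mathbb E_\nu g-\mathbb E_\mu g|\le C\big(\|g\|_\mu\sqrt k+\|\Delta\|_{\rm op}\,k\big).\tag{4}$$

**Lemma A.3.** *Let $F,G$ be regular, and let $g=F-G$ have Hessian $\Delta$. Then:*

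1. $S(F,G)\asymp\|g\|_G^2\asymp\|g\|_F^2$;
2. *if $m_F=m_G$, then $\|g\|_G\le C|\Delta|$;*
3. $-\log\sum_x\sqrt{p_F(x)p_G(x)}\ge c\big(|\Delta|^2+|m_F-m_G|^2\big)$.

*Proof.* Write $p_t=p_{G+tg}$, and note that $\|\Delta\|_{\rm op}\le C$. We have
$$S:=S(F,G)=\mathbb E_Fg-\mathbb E_Gg=\int_0^1\operatorname{Var}_{p_t}g\,dt.$$

*Part 1.* Applying (1) and (3) to $p_G/p_F$ under $p_F$ gives $\mathrm{KL}(p_G\|p_F)\le C\,\mathbb E_G|\nabla g|^2\le C\|g\|_G^2$. By (4), $|m_F-m_G|\le C\|g\|_G$, so $\|g\|_F\le C\|g\|_G$. By symmetry the two norms are comparable and $S\le C\|g\|_G^2$.

Conversely, Lemma A.1 applies to every $p_t$, so some $t$ has $\|g\|_{p_t}^2\le CS$. Also $\mathrm{KL}(p_t\|p_G)=\int_0^ts\operatorname{Var}_{p_s}g\,ds\le S$. By (4) the means of $p_t$ and $p_G$ are within $C\sqrt S$. Hence $\|g\|_G^2\le CS$.

*Part 2.* With a common mean $m$, only the term $\frac12\langle x-m,\Delta(x-m)\rangle$ contributes to $S$. Split $\Delta$ spectrally at absolute eigenvalue $\tau$. The large part has nuclear norm at most $|\Delta|^2/\tau$, and both covariances are bounded. Applying (4) to the small part gives
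$$S\le C\big(|\Delta|^2/\tau+|\Delta|\sqrt S+\tau S\big).$$
A small constant $\tau$ yields $S\le C|\Delta|^2$. Now use part 1.

*Part 3.* The left side equals $\frac12\int_0^1\min(t,1-t)\operatorname{Var}_{p_t}g\,dt$, which is at least $c|\Delta|^2$ by Lemma A.1. It also equals $\frac12[\mathrm{KL}(p_{1/2}\|p_F)+\mathrm{KL}(p_{1/2}\|p_G)]$, which is at least $c|m_F-m_G|^2$ by (4). ∎

**Lemma A.4.** *There is $B_1=B_1(a,B)\ge B$ with the following property. Let $J$ be the couplings of a member of $\mathcal F(B,K)$, and let $m$ be a convex combination of means of members. Then some landscape in $\mathcal F(B_1,K)$ has couplings $J$ and mean $m$.*

*Proof.* The mean determines the single-site marginals. For every member, the marginal odds of any two letters are at most $e^{2B}$, and convex combinations preserve this. So $m$ is interior to the convex hull of the sequences. The function $h\mapsto\log\sum_xe^{\langle h,x-m\rangle+\langle x,Jx\rangle/2}$ therefore has a minimizer, at which the mean is $m$.

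For this $h$, the conditional log-odds of letters $\alpha,\beta$ at site $i$ are always within $2B$ of $\langle h_i,\alpha-\beta\rangle$. The same is then true of their marginal log-odds. Hence $|\langle h_i,\alpha-\beta\rangle|\le4B$ for all $\alpha,\beta$, which bounds $|h_i|$ in terms of $a$ and $B$. Rapid mixing depends only on $J$. ∎

### A.2 Proof of Proposition 5.1

Let $n=\lceil e^{2\rho+2}\rceil$. Call two landscapes separated if $\sum_x\sqrt{p_Fp_{F'}}\le1/(2n)$. Suppose $n$ pairwise separated members of the class all satisfy $\mathrm{KL}(p_F\|q)\le\rho$. Choose one uniformly and draw a sequence from it. By a union bound, maximum likelihood identifies the choice with probability at least $\frac12$.

Fano's inequality then makes the mutual information at least $\frac12\log n-\log2>\rho$. But it is at most the average divergence from $q$, which is at most $\rho$. So a maximal separated set of such members has fewer than $n$ elements. Take it as the list. Every $F$ as in the statement fails to be separated from some entry, and Lemma A.3(3) finishes the proof. ∎

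### A.3 Proof of Proposition 5.2

If $\mathbb EZ^4\le C(\mathbb EZ^2)^2$, then the median of means of $n$ independent copies of $Z^2$ is within a factor 2 of $\mathbb EZ^2$, except with probability $2e^{-cn}$. We call an estimate within a factor 2 *accurate*.

The procedure runs through levels $\rho=\ell,2\ell,4\ell,\dots$ up to $e^\ell$. At each level it forms the list of Proposition 5.1. If the list is nonempty, it performs the two steps below. We first analyse a level with $\rho\ge r$, and write $*$ for the good entry.

**Selecting couplings.** Draw uniform sequences $x,x'$ and a uniform subset $U$ of sites. Measure the four recombinants
$$(x_U,x_{U^c}),\quad(x'_U,x_{U^c}),\quad(x_U,x'_{U^c}),\quad(x'_U,x'_{U^c}),$$
and add the results with signs $+,-,-,+$. The sum is $N(0,4)$ noise plus
$$A(J)=\sum_{i\in U,\,j\notin U}\langle x_i-x_i',\,J_{ij}(x_j-x'_j)\rangle.$$

For any coupling matrix $\Delta$ we have $\mathbb EA(\Delta)^2=|\Delta|^2/(a-1)^2$. We also have $\mathbb EA(\Delta)^4\le C|\Delta|^4$, by applying the fourth-moment bound for linear forms first on $U$ and then on $U^c$. So the residual against listed couplings $J_k$ has second moment $\asymp1+|J-J_k|^2$ and satisfies the fourth-moment condition.

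With $C\rho$ repetitions, all these second moments are estimated accurately with probability at least $7/8$. On that event, the couplings $\hat J$ with the smallest estimate satisfy $|J-\hat J|^2\le C\rho$.

**Searching for the mean.** Start with uniform weights $w_k$ on the listed means $m_k$. Repeat the following at most $C_1\rho$ times, where $C_0,C_1,\eta$ are constants chosen below.

1. Let $\bar m$ minimize $\sum_kw_k\sqrt{1+|m_k-\bar m|^2}$, and put $u_k=(m_k-\bar m)/\sqrt{1+|m_k-\bar m|^2}$. Then $\sum_kw_ku_k=0$, so $\bar m$ is a convex combination of the $m_k$.
2. Let $G$ be the regular landscape with couplings $\hat J$ and mean $\bar m$, given by Lemma A.4.
3. For independent $X,X'\sim p_G$ with measurements $Y,Y'$, put $Z=(Y-G(X))-(Y'-G(X'))$. Estimate $\mathbb EZ^2$ by $\hat V$, using $C\ell$ pairs. If $\hat V\le C_0\rho$, return $G$.
4. Otherwise use a fresh pair to form $\xi=Z\,\Sigma_G^{-1}(X-X')/(2\sqrt{\hat V})$ and $z_k=\eta\langle u_k,\xi\rangle$. Multiply each $w_k$ by $1+z_k+z_k^2$ and renormalize.

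Let $g=F-G$. At any level, Lemmas A.1–A.3 give $\mathbb EZ^2\asymp1+\|g\|_G^2\asymp1+S(F,G)$, together with the fourth-moment condition. So each $\hat V$ is accurate except with probability $e^{-5\ell}$. There are at most $Ce^\ell$ such estimates over all levels. Let $\Omega$ be the event that all are accurate, so that $\mathbb P(\Omega)\ge1-e^{-3\ell}$. On $\Omega$, a landscape returned at level $\rho$ has $S(F,G)\le C\rho$.

**The residual points toward the good entry.** Assume that $\rho\ge r$, that $|J-\hat J|^2\le C\rho$, and that $\hat V>C_0\rho$ is accurate. Let $G^\circ$ be the regular landscape with the true couplings $J$ and mean $\bar m$. Then $F-G^\circ=\langle b,x\rangle$ for some vector $b$. Put $d=m_F-\bar m$. Lemma A.3(1) and (4) give
$$\langle b,d\rangle=S(F,G^\circ)\asymp|b|^2,\qquad|d|\le C|b|.$$

Since $G^\circ$ and $G$ have equal means, Lemma A.3(2) gives $\nabla g(\bar m)=b+O(\sqrt\rho)$, with the error measured in Euclidean norm. The quadratic part of $g$ around $\bar m$ has variance $O(\rho)$ under $p_G$, and $\Sigma_G\asymp I$. Taking expectation over the fresh pair,
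$$\sqrt{\hat V}\,\mathbb E\xi=\Sigma_G^{-1}\operatorname{Cov}_G(X,g)=b+O(\sqrt\rho).$$

Also $C_0\rho<\hat V\le C(\rho+|b|^2)$. A large $C_0$ therefore makes $|b|/\sqrt\rho$ as large as we wish and gives $\hat V\le C|b|^2$. Since $m_*-\bar m=d+O(\sqrt\rho)$,
$$\langle u_*,\mathbb E\xi\rangle=\frac{\langle d+O(\sqrt\rho),\,b+O(\sqrt\rho)\rangle}{\sqrt{1+|m_*-\bar m|^2}\,\sqrt{\hat V}}\ge c.$$
Cauchy–Schwarz and the fourth-moment bounds give $\mathbb E\langle u_k,\xi\rangle^2\le C$ for every $k$.

**Counting steps.** The normalizer in step 4 is $1+\sum_kw_kz_k^2$, and $\log(1+z+z^2)\ge z-z^2$ for all real $z$. So $\log w_*$ increases in conditional expectation by at least $c\eta-C\eta^2$. This is a positive constant for small $\eta$.

The log-weight starts above $-C\rho$ and never exceeds $0$. Hence the expected number of updates before a return or an inaccurate $\hat V$ is at most $C\rho$. For large $C_1$, Markov's inequality shows that the loop exhausts its steps with every $\hat V$ accurate with probability at most $1/8$.

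Each level $\rho\ge r$ therefore ends without a return or an inaccurate $\hat V$ with conditional probability at most $1/4$. Levels double, so the last level visited satisfies $\mathbb E[\rho_{\rm last}\mathbf 1_\Omega]\le C(r+\ell)$. Set $R=C\rho_{\rm last}$. The total number of measurements is at most $C\ell R$. The procedure gives up only if $\rho_{\rm last}>e^\ell/2$, so Markov's inequality gives the final claim. ∎

### A.4 Proof of Proposition 6.1

Let $g=F-G$. By Lemma A.3, $\|g\|_F^2$ and $\|g\|_G^2$ are at most $CR$. For constants $C_2,C_3$ chosen below, set
$$\lambda=3\sqrt\ell,\qquad\delta=e^{-C_2\lambda}/R,\qquad t=\lceil C_3\ell/\delta\rceil.$$
For large $\ell$ we have $t\le e^{3\ell}$.

Let $T_s$ be the mutation kernel that resamples each site uniformly at rate 1 for time $s$. An *ideal round* draws $y\sim T_\delta(x,\cdot)$ and then a new $x$ from the law proportional to $p_F(x)T_\delta(x,y)$. It preserves $p_F$. We start from $p_G$ and run $t$ rounds.

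**Ideal rounds converge.** Identify the letters with $\mathbb Z_a$ for this step. For $0\le v\le1$, the bound $\log v\le v-1$ gives $v^2\log v^2-v^2+1\le3(1-v)^2$. Insert $v=u/\max u$ in the formula $\operatorname{Ent}f=\inf_{z>0}\mathbb E[f\log(f/z)-f+z]$. For any one-site law $\pi$ and any $u\ge0$, this yields
$$\operatorname{Ent}_\pi u^2\le3(\max u-\min u)^2\le12\sum_\beta\mathbb E_{\alpha\sim\pi}\big(u(\alpha+\beta)-u(\alpha)\big)^2.$$

The law $p_FT_s$ is that of $X+N$, where $X\sim p_F$ and $N$ is independent noise with independent sites. The joint law of $(X,N)$ satisfies (1) with constant $\max(K,1)$. Applying it to $u(X+N)^2$ gives
$$\operatorname{Ent}_{p_FT_s}u^2\le C\,\mathcal D_s(u),\qquad\mathcal D_s(u)=\sum_{i,\beta}\mathbb E_{p_FT_s}\big(u(x+\beta e_i)-u(x)\big)^2.$$

For any law $\nu$, put $f=\nu T_s/p_FT_s$ and $x'=x+\beta e_i$. Then
$$\frac d{ds}\mathrm{KL}(\nu T_s\|p_FT_s)=-\frac1a\sum_{i,\beta}\mathbb E_{p_FT_s}\Big[f(x)\log\frac{f(x)}{f(x')}-f(x)+f(x')\Big]\le-\frac1a\mathcal D_s(\sqrt f).$$
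So mutation contracts the divergence by $e^{-c\delta}$, and the repair step cannot increase it. The initial divergence is at most $e^{2\ell}$. For large $C_3$, Pinsker's inequality puts the ideal output within $e^{-4\ell}$ of $p_F$.

**Most mutants are good.** Let $\mu_y\propto p_G(x)T_\delta(x,y)$, with mean $m_y$. Call $y$ *good* if $|\nabla g(m_y)|^2\le C_4R$. Under $p_GT_\delta$, the vector $m_y$ is the conditional mean of $X\sim p_G$. Jensen's inequality and Lemma A.2(2) show that a bad $y$ has $p_GT_\delta$-probability at most $e^{CR-cC_4R}$.

By Lemma A.2(3), the Rényi divergences of some fixed order $\alpha>1$ between $p_F$ and $p_G$ are at most $CR$ in both directions. By data processing, the same bound holds from the law of $y$ in any ideal round to $p_FT_\delta$, and from $p_FT_\delta$ to $p_GT_\delta$. Apply Hölder's inequality twice, in the form
$$\nu(E)\le\big(e^{D_\alpha(\nu\|\mu)}\mu(E)\big)^{1-1/\alpha}.$$
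For large $C_4$, each ideal round has a bad $y$ with probability at most $e^{-7R}\le e^{-7\ell}$.

**The residual barely varies among repairs.** Fix a good $y$. The law $\mu_y$ differs from $p_G$ only in its field, so it satisfies (1). Given the other sites, $x_i\ne y_i$ has $\mu_y$-probability at most $C\delta$. Since $g$ has bounded effects, tilting by $e^{sg}$ with $|s|\le\lambda$ raises this to at most $C\delta e^{C\lambda}$.

By (3), the first condition in (2) holds for $|s|\le\lambda$ with $W=C\delta e^{C\lambda}|\nabla g|^2$. We have $\|g\|_{\mu_y}^2\le CR$, so for large $C_2$ Lemma A.2(2) gives the second condition with $V=1$.

Draw $x\sim\mu_y$ and measure it. Up to a constant common to all draws, $Y-G(x)$ equals $\omega=g(x)-\mathbb E_{\mu_y}g+\zeta$. We have shown that
$$\log\mathbb Ee^{s\omega}\le2s^2\qquad(|s|\le\lambda).$$
Because $\zeta$ is independent of $x$, weighting a draw by $e^\omega$ gives $x$ exactly the law of the ideal repair.

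**Selection.** Make one pilot draw $\omega_0$ and put $\theta=\omega_0+9\lambda$. Then make further draws, accepting each with probability $\min(1,e^{\omega-\theta})$, until one is accepted. This rule uses only differences of measurements, so the unknown constant cancels.

Except with probability $2e^{-\lambda^2}$, we have $|\omega_0|\le3\lambda$, and so $6\lambda\le\theta\le12\lambda$. The accepted draw is weighted by $\min(e^\omega,e^\theta)$. Its total variation distance from the ideal repair is at most
$$\frac{\mathbb E[e^\omega\mathbf 1_{\omega>\theta}]}{\mathbb Ee^\omega}\le e^{2\lambda^2-(\lambda-1)\theta}\le e^{-\lambda^2}.$$
Each draw is accepted with probability at least $\frac12e^{-15\lambda}$. Stopping after $\lceil2\lambda^2e^{15\lambda}\rceil$ draws therefore adds error at most $e^{-\lambda^2}$.

Couple the actual and ideal rounds. The total error is at most $e^{-4\ell}+t(e^{-7\ell}+4e^{-9\ell})\le e^{-3\ell}$. The number of measurements is at most $te^{C\lambda}\le Re^{C\sqrt\ell}$. ∎

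### A.5 Proof of Theorem 4.1

Take $\ell=C\log((D+M)/\varepsilon)$ with $C$ large. For $m=1,\dots,M$, apply Proposition 5.2 to $q(\cdot\mid X_0,\tilde X_{<m})$, and then obtain $\tilde X_m$ from Proposition 6.1. If a search gives up, halt and fill in the output arbitrarily.

Condition on $F$ and $X_0$. We couple each output with a sequence $X_m$ that has law $p_F$ given everything up to the end of the $m$-th search. The $X_m$ are then independent. Call it a *fault* if a search falls outside its event $\Omega$, or if a sampler's output differs from $X_m$. By the two propositions, the coupling can be chosen so that a fault occurs with probability at most $2Me^{-3\ell}$.

Until the first fault or halt, the context equals $X_{<m}$. Put $r_m=\mathrm{KL}(p_F\|q(\cdot\mid X_0,X_{<m}))$. By the chain rule, $\sum_m\mathbb Er_m=\mathcal L_M\le D$. Therefore
$$\mathbb P(\tilde X_{1:M}\ne X_{1:M})\le2Me^{-3\ell}+C(D+M\ell)e^{-\ell}\le\varepsilon.$$

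Runs without a fault contribute at most $(D+M\ell)e^{C\sqrt\ell}$ to the expected cost. Every run costs at most $Me^{\ell+C\sqrt\ell}$, and $M\le e^\ell$, so runs with a fault contribute at most $e^{C\sqrt\ell}$. Multiplying by $1+\sigma^2$ gives the bound. ∎

### A.6 Proofs of Theorem 4.2 and Corollary 4.3

Take $\ell=C\log(LM/\varepsilon)$ and consider one sequence. Write $p_F=\bigotimes_ip_i$ and $k_i(x)=\mathrm{KL}(p_i\|q(\cdot\mid x_{<i}))$. Then $\mathbb E\sum_ik_i(X)=r$ for $X\sim p_F$.

Let $\hat h_i(x)$ be the field of the one-site law $q(\cdot\mid x_{<i})$, projected onto the ball of radius $B$. Set it to zero if that law omits a letter. Then
$$|h_i-\hat h_i(x)|^2\le C_5\,k_i(x).$$
For small $k_i$ this follows from Pinsker's inequality, since $p_i\ge c$. Otherwise it follows from $|h_i-\hat h_i|\le2B$.

**One block.** Suppose the first $n$ letters have been produced. Complete them to a draft $X'$ using $q$, and put
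$$H(j)=\sum_{n<i\le j}|h_i-\hat h_i(X')|^2.$$
Measure two sequences that are independent and uniform on the sites $(n,j]$ and agree elsewhere. Their measured difference, minus the difference predicted by $\hat h(X')$, has second moment $2+2H(j)/(a-1)$ and satisfies the fourth-moment condition. So $C\ell$ pairs estimate this moment accurately, except with probability $e^{-5\ell}$.

Thresholding gives a test that reports "low" whenever $H(j)\le C_5$, and only if $H(j)\le C$. If $L$ is low, take $j=L$. Otherwise, treating $n$ as low, use binary search to find a $j$ that is not low with $j-1$ low. In both cases $H(j)\le C$, since its increments are bounded. Moreover, either $j=L$ or $\sum_{n<i\le j}k_i(X')>1$.

Sample the sites $(n,j]$ by Proposition 6.1, with $R=\ell$ and fields $\hat h_i(X')$. The other sites are held fixed and absorbed in the offset. A block costs $e^{C\sqrt\ell}$ measurements and at most $L$ evaluations of $q$. All proposals are product laws, so the computation takes polynomial time.

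**The number of blocks.** Call an inaccurate estimate or a failure of the sampler's coupling a fault. Until a fault, we may regard the procedure as revealing successive blocks of one $X\sim p_F$, because each endpoint is chosen independently of the unrevealed letters.

For a continuation $x$ of the current prefix, let $\tau(x)$ be the first $j$ with $\sum_{n<i\le j}k_i(x)>\frac18$, or $L$ if there is none. The event $\{\tau\le j\}$ depends only on $x_{<j}$. By the chain rule, the laws of the stopped prefix $x_{<\tau}$ under $p_F$ and $q$ have divergence at most $\frac18$. So the laws of $\tau(X)$ and $\tau(X')$ are within total variation $\frac14$. They are independent given the past, and hence
$$\mathbb P\big(\tau(X')\ge\tau(X)\big)\ge\tfrac12-\tfrac14.$$

Barring a fault, the block ends at or after $\tau(X')$. On the displayed event it therefore finishes the sequence or accounts for more than $\frac18$ of a nat in $\sum_ik_i(X)$. This can happen at most $1+8\sum_ik_i(X)$ times. The expected number of blocks started before a fault is thus at most $C(1+r)$.

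Sum over the $M$ sequences as in App. A.5. There are at most $LM$ blocks in any run, so a fault has probability at most $e^{-2\ell}\le\varepsilon$. Runs with a fault add at most $e^{C\sqrt\ell}$ to the expected cost. This proves Theorem 4.2. ∎

**The corollary.** Its first claim follows from the definition of total variation. For the second, first take a real family and choose $m$ uniformly from $1,\dots,M$. Let $\hat x_i$ be the most likely letter under the model's prediction at position $i$ of sequence $m$. Since $p_i\ge c$, Pinsker's inequality bounds the fitness lost at site $i$ by $C\sqrt{k_i}$. We have $\mathbb E\sum_ik_i=\mathcal L_M/M$, so Cauchy–Schwarz bounds the expected total loss by $C\sqrt{L\mathcal L_M/M}$. The range of $F$ is at most $2BL$, so using the regrown family adds at most $2BL\varepsilon$. ∎

### A.7 Proofs of the lower bounds

We tell the procedure that the offset is zero, which can only help it.

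**Proof of Theorem 7.1.** Two laws on $a^{LM}$ points at total variation distance $\varepsilon'$ have entropies within $\varepsilon' LM\log a+\log2$. Apply this given $X_0$, and again given $(F,X_0)$, and average. We obtain $I(F;\tilde X_{1:M}\mid X_0)\ge I_M-4$.

Since $|F|\le BL$, each measurement carries at most $\frac12\log(1+B^2L^2/\sigma^2)$ nats given the past. The choice of the next sequence and the decision to stop carry none. The chain rule and data processing give the result. ∎

**Proof of Theorem 7.2.** Split the sites into $n$ blocks of size $k$. Set $J_{ij}=w/k$ for distinct sites in the same block, and zero otherwise. The eigenvalues of $J$ are $w(1-1/k)$ and $-w/k$, so its spectral width is $w$.

Let $s_b(x)$ be the average letter in block $b$. Without a field, each block is a Curie–Weiss model. As $k\to\infty$, $s_b$ converges in law to the uniform distribution on $\{-s_*,s_*\}$, where $s_*>0$ solves $s_*=\tanh(ws_*)$ [21].

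Put $t=3\log n/s_*$. Choose a block $b_*$ uniformly, and add the field term $\sum_b\theta_bs_b(x)$, where
$$\theta_b=-t+2t\,\mathbf 1_{b=b_*}+\gamma_b .$$
The $\gamma_b$ are independent standard Gaussians conditioned on $\max_b|\gamma_b|\le t/2$. This event has probability tending to 1 with $n$. For $k\ge3t/2$, effects are bounded by $w+1$. The maximizer of $F$ is $+1$ on block $b_*$ and $-1$ elsewhere.

*Claims 1 and 2.* Since $s_b$ is bounded, its tilted laws and their divergences converge as $k\to\infty$ to those of the two-point limit, uniformly over $|\theta_b|\le3t/2$. In that limit, $s_b$ has the wrong sign with probability at most $e^{-ts_*}=n^{-3}$ whenever $|\theta_b|\ge t/2$. This proves claim 2 for large $n$ and then large $k$.

In the same range, the limiting variance of $s_b$ is at most $4n^{-3}$. So the limiting divergence of a block from its version with $\gamma_b=0$ is at most $t^2n^{-3}/2$. Let $q$ be the uniform mixture, over $b_*$, of the laws with $\gamma=0$. For large $n$ and $k$, every $F$ in the prior has $\mathrm{KL}(p_F\|q)\le\log n+1$. This proves claim 1.

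*Claim 3.* We use an averaging argument in the style of [22]. Removing the conditioning on $\gamma$ changes probabilities by $o(1)$. A measurement reveals one linear functional of $\theta$. Allow the procedure $N\le n$ arbitrary adaptive linear functionals. By Gram–Schmidt, we may take them to be orthonormal vectors $v_1,\dots,v_N$.

Let $P_b$ be the law of the transcript when $b_*=b$, and $P_0$ its law when no block receives the extra $2t$. Given the earlier answers, answer $j$ is Gaussian with variance 1 under both laws, and its means differ by $2t\,v_j(b)$. Hence
$$\frac1n\sum_b\mathrm{KL}(P_0\|P_b)=\frac{2t^2}n\,\mathbb E_0\sum_{j,b}v_j(b)^2=\frac{2t^2N}n.$$
By Pinsker's inequality, the probability of identifying $b_*$ is at most $1/n+t\sqrt{N/n}+o(1)$. This proves claim 3.

A sequence regrown to accuracy $\frac12$ identifies $b_*$ with probability at least $0.49$. Stopping the procedure at ten times its expected cost lowers this by at most $0.1$. Claim 3 then gives the bound on expected cost.

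Finally, take $k=1$, $J=0$ and $s_*=1$. The two-point laws are then exact, and the same proof applies with $B=3t/2=O(\log n)$. ∎
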